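# ON THE ROLE OF THE COST DISTRIBUTION IN THE NUMBER OF ASSIGNMENTS IN REDUCED MATRICES

Claude

*Autonomous unpublished manuscript*

The rows and then the columns of an $n\times n$ matrix of independent costs with continuous distribution $F$ are reduced, and $V$ is the largest number of assignments among the resulting zeros. Nawijn and Dorhout stated that $EV/n\to0.8073\ldots$ for every $F$. We prove that this holds if and only if $F$ has a finite lower endpoint and varies regularly there with index one. For each $n\ge3$, $EV$ is maximal precisely for shifted exponential costs. The possible limits of $EV/n$ fill the interval $[1-1/e,\,0.8073\ldots]$. The limit is evaluated for regularly varying lower tails and for log-concave lower tails of Gumbel type; for normal costs it is $0.7875\ldots$.

linear assignment problem • matrix reduction • occupancy problem • regular variation

## Introduction

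A common first step in solving a linear assignment problem is to create zeros in the cost matrix $(c_{ij})$, $1\le i,j\le n$, and to assign as many rows as possible at these zeros. We study the yield of this step under two assumptions:

1. the $c_{ij}$ are independent with a common distribution function $F$;
2. $F$ is continuous.

All minima below are then unique with probability one.

*Phase I.* From row $i$ subtract its minimum $m_i$, attained in column $j_i$. Let $J_e$ be the set of columns left without a zero, and let $X=|J_e|$.

*Phase II.* From each column in $J_e$ subtract its minimum. Let $R_p$ be the set of rows receiving a zero in this phase, and let $Y=|R_p|$.

The rows in $R_p$ and the columns $j_i$, $i\notin R_p$, cover all zeros, and each of these lines can be given an assignment of its own. As noted in [5], the maximum number of assignments is therefore
$$V=v(R_p),\qquad v(B)=|B|+|\{j_i:i\notin B\}|.\tag{1}$$
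Adding a row to $B$ raises $v(B)$ by zero or one.

Put $\kappa(\lambda)=2-\lambda-e^{-\lambda}$ and $\kappa^*=\kappa(e^{-1/e})\cong0.8073$. Nawijn and Dorhout [5] gave a formula for $EV$ not involving $F$, and their main theorem asserts that $EV/n\to\kappa^*$. In this generality both statements are false. Their Observation 2 treats the entries left by Phase I as independent, whereas entries in one row are linked by the minimum subtracted from them. Their analysis is correct for exponential costs.

We know of no earlier treatment of the dependence of $V$ on $F$. Matchings in graphs built from two rounds of choices are studied by Karoński, Overman and Pittel [3], but there the choices are uniform by definition. The influence of $F$ on the optimal cost, a different quantity, is examined by Frenk, van Houweninge and Rinnooy Kan [2].

In Section 1 we show that exponential costs make $V$ stochastically largest for every $n$. In Section 2 we bound $EV/n$ for all continuous $F$ and find the limit of $V/n$ for three classes of lower tails. Section 3 proves the necessary and sufficient condition for the limit $\kappa^*$. In Section 4 we determine the set of all possible limits, and show that $EV/n$ may also fail to converge.

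We write $x_0=\inf\{x:F(x)>0\}$ and $\Lambda=-\log(1-F)$. A positive function $f$ varies regularly with index $\alpha$, at $0$ or at $\infty$, if $f(cx)/f(x)\to c^\alpha$ there for every $c>0$.

## 1. The extremal distribution for general n

Let $P_m$ and $E_m$ denote probability and expectation given $m=(m_1,\dots,m_n)$. Two observations describe the procedure.

**Observation 1.** The $j_i$ are independent and uniform, and they are independent of $m$. The variables $\eta_i=n\Lambda(m_i)$ are independent standard exponentials. Given $m$ and $(j_i)$, the entries $c_{ij}-m_i$ with $j\ne j_i$ are independent, and such an entry exceeds $t$ with probability $\exp\{\Lambda(m_i)-\Lambda(m_i+t)\}$.

**Observation 2.** Under the same conditioning, the columns in $J_e$ are independent and identically distributed. The minimum $T$ of such a column satisfies
$$P_m(T>t)=e^{-H(t)},\qquad H(t)=\sum_{i=1}^n\{\Lambda(m_i+t)-\Lambda(m_i)\},\tag{2}$$
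and it lies in row $i$ with probability
$$p_i=\int_0^\infty e^{-H(t)}\,d_t\Lambda(m_i+t)=E_m\{\Lambda(m_i+T)-\Lambda(m_i)\}.\tag{3}$$

We may therefore take $R_p=B_X$, where $B_k=\{\xi_1,\dots,\xi_k\}$, the $\xi_l$ are independent with law $(p_i)$ given $m$, and $(m,\xi)$ is independent of $(j_i)$. If $Z$ is the number of row minima in column 1, then (1) and inclusion–exclusion give
$$EV=2n-nE(1-p_1)^X-nE\sum_{i=0}^Z(-1)^i\binom Zi(1-p_1-\dots-p_i)^X.$$

For exponential costs $p_i=1/n$, and this is the formula of [5]. For $n=3$ it reads $EV=\frac{25}9-\frac19E\sum p_i^2$, so exponential costs give $74/27$. For $F(x)=1-\exp(-e^x)$, however, (3) gives $p_i=\eta_i/(\eta_1+\eta_2+\eta_3)$, and $EV=49/18<74/27$.

The first lemma is known, see Wong and Yue [7]; we include the short proof.

**Lemma 1.** *If $k$ balls are placed independently in $n$ cells with probabilities $p_1,\dots,p_n$, the number of occupied cells is stochastically largest when all $p_i=1/n$.*

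**Proof.** If $p_1>1/n>p_2$, move mass from the first cell to the second until one of them has mass $1/n$. Condition on the positions of the balls outside these two cells, and suppose that $r\ge1$ balls remain. Both cells are occupied with probability $1-\theta^r-(1-\theta)^r$, where $\theta=p_1/(p_1+p_2)$, and the move does not decrease this probability. Fewer than $n$ such moves produce the uniform law. $\square$

**Lemma 2.** *If $n\ge3$ and $p_1=1/n$ almost surely, then $F$ is a shifted exponential distribution.*

**Proof.** Let $D$ be the set of points $a$ of the support of $F$ with $F(a)<1$, and put $G_a(t)=(1-F(a+t))/(1-F(a))$. The laws with survival functions $G_a$ have no atoms and depend weakly continuously on $a$. Hence $p_1$ is continuous on $D^n$ and equals $1/n$ throughout.

Take $m_1=a$, set $k$ other minima equal to $b$, and set the rest equal to $a$. This gives $\int G_a^{n-1-k}G_b^k\,|dG_a|=1/n$ for $k=0,1,2$, so
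$$\int G_a^{n-3}(G_a-G_b)^2\,|dG_a|=0.$$
Thus $G_a=G_b$ on the support of $|dG_a|$. On each complementary interval $G_a$ is constant and $G_b$ is monotone with the same end values. Hence $G_a=G_b$ everywhere.

Some $a\in D$ has $G_a(t)<1$ for all $t>0$. Then every $a\in D$ has this property, so the support has no gaps. It is unbounded above, since otherwise the first zero of $G_a$ would depend on $a$. As $\Lambda(a+t)-\Lambda(a)$ does not depend on $a$, the function $\Lambda$ is affine on $D$, and $\Lambda\ge0$ forces $x_0>-\infty$. $\square$

Now fix $(j_i)$. The law of $R_p$ is invariant under permutations of the rows. It is therefore the law of the first $Y$ terms of a uniform permutation independent of $Y$. Since $v$ is nondecreasing, Lemma 1 shows that the conditional law of $V$ is stochastically largest for exponential costs.

Equality of the unconditional means requires equality for every $(j_i)$. When all $j_i$ coincide we have $X=n-1$ and $V=Y+1$, with conditional mean $n+1-E\sum_i(1-p_i)^{n-1}$. For $n\ge3$, strict convexity then forces $p_i=1/n$ almost surely. With Lemma 2 we obtain the following.

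**Theorem 1.** *Let $V^*$ denote $V$ for exponential costs. For every continuous $F$ and all $n$ and $r$,*
$$P(V\ge r)\le P(V^*\ge r).$$
*For each fixed $n\ge3$, $EV=EV^*$ if and only if $F$ is a shifted exponential distribution.*

## 2. Asymptotic results for V (n → ∞)

Define
$$L_n=\frac1n\sum_{i=1}^n\exp(-np_i/e).$$
By Jensen's inequality $e^{-1/e}\le L_n\le1$. On this interval $\kappa$ decreases strictly from $\kappa^*$ to $1-1/e$.

**Lemma 3.** *There is an absolute constant $C$ such that $E|V/n-\kappa(L_n)|\le Cn^{-1/2}$ for all $n$ and all continuous $F$.*

**Proof.** Suppose $k$ balls are placed independently with cell probabilities $q_i$. The number of empty cells has variance at most $k$, by the Efron–Stein inequality. Its mean is within $1/2$ of $\sum e^{-kq_i}$, because
$$0\le e^{-kq}-(1-q)^k\le\tfrac12kq^2e^{-(k-1)q}\le q/2.$$
We use these facts three times, measuring errors in $L^1$. Put $k=\lfloor n/e\rfloor$.

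First, $X=k+O(\sqrt n)$, so $V=v(B_k)+O(\sqrt n)$. Second, conditioning on $m$ shows that $U=1-|B_k|/n$ equals $L_n+O(n^{-1/2})$. Third, $B_k$ is independent of $(j_i)$, so the minima of the $nU$ rows outside $B_k$ occupy $n(1-e^{-U})+O(\sqrt n)$ columns. Hence $v(B_k)/n=\kappa(U)+O(n^{-1/2})$, and $\kappa$ is Lipschitz on $[0,1]$. $\square$

It remains to study $L_n$. Put $N_n=n\Lambda$ and $Q_n(s)=\inf\{x:N_n(x)\ge s\}$ for $s>0$, so that $N_n(Q_n(s))=s$. We realize the row minima for all $n$ as $m_i=Q_n(\eta_i)$, using one sequence of independent standard exponentials.

Almost every such sequence is *typical*, by which we mean that

- its empirical distributions converge weakly to the exponential law;
- $n^{-1}\sum_{i\le n}e^{\eta_i/2}\to2$;
- $\max_{i\le n}\eta_i\sim\log n$.

Fix a typical sequence. The first two properties give uniform integrability of $e^{s/2}$ under the empirical distributions. Therefore
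$$\frac1n\sum_{i\le n}f_n(\eta_i)\to\int_0^\infty f(s)e^{-s}\,ds\tag{4}$$
whenever $f_n\to f$ locally uniformly on $(0,\infty)$, $f$ is continuous, and $|f_n(\eta_i)|\le Ce^{\eta_i/2}$ for $i\le n$. We also use the fact that monotone functions converging to a continuous limit converge locally uniformly.

Let $t_n(\tau)=\min\{t:H(t)=\tau\}$. By (2), $H(T)$ is standard exponential, and $T$ is distributed as $t_n(\tau)$ with $\tau$ standard exponential. Put
$$a_n(s,\tau)=N_n(Q_n(s)+t_n(\tau))-s,\qquad w_n(s)=\int_0^\infty a_n(s,\tau)e^{-\tau}\,d\tau.$$
The function $s+a_n(s,\tau)$ is nondecreasing in both arguments. By (2) and (3),
$$np_i=w_n(\eta_i),\qquad \frac1n\sum_{i\le n}a_n(\eta_i,\tau)=\tau.\tag{5}$$

**Lemma 4.** *For each $s>0$, all sufficiently large $n$ and all $t\ge0$,*
$$N_n(Q_n(s)+t)\le s+1+2e^sH(t).$$
*In particular $0\le a_n(s,\tau)\le1+2e^s\tau$.*

**Proof.** For large $n$ at least $ne^{-s}/2$ rows have $s\le\eta_i\le s+1$. Each contributes at least $\{N_n(Q_n(s)+t)-s-1\}/n$ to $H(t)$. $\square$

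**Lemma 5.** *Let $A(s,u)$, for $s>0$ and $u\ge0$, be continuous and nondecreasing in both arguments, with $A(s,0)=s$. Suppose that*
$$h(u)=\int_0^\infty\{A(s,u)-s\}e^{-s}\,ds$$
*increases continuously and strictly from $0$ to $\infty$. Let $0<\bar u\le\infty$, and let numbers $r_n(u)>0$ satisfy:*

*(i) $N_n(Q_n(s)+r_n(u))\to A(s,u)$ for all $s,u>0$;*

*(ii) for each $u<\bar u$ there is a $C$ such that $N_n(Q_n(s)+r_n(u))\le Ce^{s/2}$ for all large $n$ and $0<s\le\max_{i\le n}\eta_i$;*

*(iii) $H(r_n(u))\to\infty$ for each $u>\bar u$.*

*Then $L_n\to\lambda$, where*
$$\lambda=\int_0^\infty e^{-s-w(s)/e}\,ds,\qquad w(s)=\int_0^\infty A\big(s,\min\{h^{-1}(\tau),\bar u\}\big)e^{-\tau}\,d\tau-s.\tag{6}$$

**Proof.** By (i), (ii) and (4), $H(r_n(u))\to h(u)$ for $u<\bar u$. Fix $\tau>0$ and put $u^*=\min\{h^{-1}(\tau),\bar u\}$. If $u<u^*<u'$ and $u'\ne\bar u$, then eventually $H(r_n(u))<\tau<H(r_n(u'))$, so $r_n(u)\le t_n(\tau)\le r_n(u')$. Hence $a_n(s,\tau)\to A(s,u^*)-s$.

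By Lemma 4 and dominated convergence, $w_n\to w$ and $w$ is continuous. Since $s+w_n(s)$ is monotone, the convergence is locally uniform. Now use (5) and (4). $\square$

We apply these lemmas to three classes of lower tails.

*Case (a): $x_0$ is finite, and $F(x_0+x)$ varies regularly at $0$ with index $\alpha\ge0$.*

Take $x_0=0$ and $r_n(u)=Q_n(u)$. Since $\Lambda\sim F$ at $0$, the function $\Lambda$ also varies regularly. For $\alpha>0$, monotonicity gives $Q_n(u)/Q_n(s)\to(u/s)^{1/\alpha}$, so (i) holds with
$$A_\alpha(s,u)=(s^{1/\alpha}+u^{1/\alpha})^\alpha.$$
For every $\alpha\ge0$,
$$\max(s,u)\le N_n(Q_n(s)+Q_n(u))\le N_n\big(2Q_n(\max(s,u))\big).$$
The right side is $(2^\alpha+o(1))\max(s,u)$, uniformly for $s\le2\log n$, because $Q_n(2\log n)\to0$. This proves (ii) with $\bar u=\infty$. For $\alpha=0$ it also proves (i), with $A_0(s,u)=\max(s,u)$. We denote the resulting value of (6) by $\lambda_\alpha$.

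*Case (b): the row minima are of Gumbel type, and $\log F$ is concave on some interval $(x_0,x_1]$.*

The first assumption means that there are $b_n>0$ with
$$N_n(Q_n(1)+b_nx)\to e^x\qquad(x\in\mathbb R).\tag{7}$$
Then $(Q_n(s)-Q_n(1))/b_n\to\log s$. So (i) holds with $r_n(u)=b_nu$ and $A(s,u)=se^u$. Here $h(u)=e^u-1$, and (6) becomes
$$w(s)=\beta s,\qquad\lambda=\frac e{e+\beta},\qquad\beta=1-\exp(1-e^{\bar u}).\tag{8}$$

We check that concavity gives (ii) with $\bar u=\infty$, so that $\beta=1$. We may assume $F(x_1)\le1/2$. For $1\le s\le2\log n$ put $x=Q_n(s)$ and $d=\min(b_nu,\,x_1-x)$. For large $n$,
$$\frac{F(x+d)}{F(x)}\le\frac{F(Q_n(1)+d)}{F(Q_n(1))}\le2e^u.$$
Thus $F(x+d)\le2e^us/n<F(x_1)$, which forces $d=b_nu$. Since $\Lambda\le2F$ below $x_1$, we get $N_n(x+b_nu)\le4e^us$. Values $s<1$ are covered by monotonicity.

*Case (c): $F(-x)$ varies regularly at $\infty$ with index $-\alpha\le0$.*

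Fix $s<K$. Lemma 4, applied at $K$ with $t=-Q_n(K)$, gives
$$2e^KH(-Q_n(K))\ge n\Lambda(0)-K-1\to\infty.$$
Hence, for fixed $\tau$, eventually $t_n(\tau)\le-Q_n(K)$, and
$$a_n(s,\tau)\le N_n(Q_n(s)-Q_n(K))-s.$$
The ratio $Q_n(K)/Q_n(s)$ tends to $(s/K)^{1/\alpha}$ if $\alpha>0$, and to $0$ if $\alpha=0$. The bound therefore tends to $s\{1-(s/K)^{1/\alpha}\}^{-\alpha}-s$, respectively to $0$. Letting $K\to\infty$ gives $a_n(s,\tau)\to0$. As in Lemma 5, $w_n\to0$ locally uniformly and $L_n\to1$.

Finally, $V\ge n-X$ and $EX\le n/e$ for every $F$. Together with Lemma 3, these facts prove our second result.

**Theorem 2.** *For every continuous $F$ and every $n$,*
$$1-1/e\le EV/n\le\kappa^*+Cn^{-1/2},$$
*with an absolute constant $C$. Moreover, $V/n$ converges in $L^1$, and hence in $L^2$, to*

- *$\kappa(\lambda_\alpha)$ in Case (a), where $\lambda_\alpha$ is given by (6) with $A=A_\alpha$ and $\bar u=\infty$;*
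- *$\kappa\big(e/(e+1)\big)\cong0.7875$ in Case (b);*
- *$1-1/e\cong0.6321$ in Case (c).*

For $\alpha=1$ we have $h(u)=u$ and $w=1$, so the limit is $\kappa^*$. In Case (c), Phase II contributes only $o(n)$ assignments.

## 3. The distributions with the maximal limit

Suppose that $EV/n\to\kappa^*$. We shall show that $F$ belongs to Case (a) with $\alpha=1$.

By Lemma 3, $L_n\to e^{-1/e}$ in probability. Every subsequence therefore has a further subsequence along which the convergence is almost sure. Fix such a subsequence, and a typical $(\eta_i)$ for which $L_n\to e^{-1/e}$ along it. Lemmas 6–8 refer to this setting.

A *window* is a set $\{x:\delta\le N_n(x)\le1/\delta\}$, with $\delta>0$ independent of $n$. Let $S_j=T_1+\dots+T_j$, where the $T_l$ are independent with the law (2). Lemma 4 and induction give the following tightness property.

(T) For fixed $j$ and $x$ in a given window, $x+S_j$ lies in a sufficiently large window with probability arbitrarily close to one, uniformly in $x$ and in large $n$.

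**Lemma 6.** *$\psi_n(x):=E_mN_n(x+T)-N_n(x)\to1$ uniformly on windows.*

**Proof.** The function $\phi(w)=e^{-w/e}-e^{-1/e}+e^{-1-1/e}(w-1)$ is nonnegative, and it is bounded away from zero outside each neighbourhood of $1$. Its average over the numbers $np_i$ is $L_n-e^{-1/e}$, which tends to zero. So for any $\varepsilon>0$, all but $o(n)$ rows satisfy $|\psi_n(m_i)-1|=|np_i-1|<\varepsilon$.

For large $n$ and any $x$ in the window, there are consequently two such rows with
$$N_n(x)-\varepsilon<\eta_i<N_n(x)<\eta_{i'}<N_n(x)+\varepsilon.$$
Then $m_i<x<m_{i'}$. Monotonicity of $E_mN_n(\cdot+T)$ gives $|\psi_n(x)-1|\le2\varepsilon$. $\square$

Lemma 6 is an approximate integrated Cauchy equation. Exact equations of this kind are solved by Choquet and Deny [1] and Lau and Rao [4]. Here the law of $T$ changes with $n$ and has no known scale, so we argue directly. The next proof adapts the familiar martingale proof of the Choquet–Deny theorem.

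Put $g_\tau(x)=N_n(x+t_n(\tau))-N_n(x)$, with $g_\tau(x)=0$ where $N_n(x)=\infty$.

**Lemma 7.** *For fixed $\tau$ and $j$, and any points $x_n$ in a fixed window, $g_\tau(x_n+S_j)-g_\tau(x_n)\to0$ in probability.*

**Proof.** Write $g=g_\tau$, $t=t_n(\tau)$ and $f=\min(g,2e^\tau)$. Since $P_m(T\ge t)=e^{-\tau}$, we have $g\le e^\tau\psi_n$. So for large $n$, $f=g$ on any given window, and the shift by $t$ maps that window into a larger one. By Lemma 6, uniformly on windows,
$$E_mg(x+T)-g(x)=\psi_n(x+t)-\psi_n(x)\to0.$$

By Lemma 4, $g(x+T)\le N_n(x+t+T)\le C(1+H(T))$, which is uniformly integrable. By (T), $g(x+T)=f(x+T)$ with probability tending to one. Hence the bounded function
$$d(x)=E_mf(x+T)-f(x)$$
tends to zero uniformly on windows. By (T) again, $E_m|d(x_n+S_j)|\to0$ for every $j$.

Put $\Delta_j=f(x_n+S_{j+1})-f(x_n+S_j)$. Expanding the square gives
$$E_mf(x_n+S_{j+1})^2-E_mf(x_n+S_j)^2=E_m\Delta_j^2+o(1).\tag{9}$$
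Averaging over $T_1,\dots,T_j$ gives
$$E_m(\Delta_j\mid T_{j+1})=f(x_n+T_{j+1})-f(x_n)+\sum_{l<j}E_m\{d(x_n+T_{j+1}+S_l)-d(x_n+S_l)\mid T_{j+1}\}.$$
The sum is bounded and tends to zero in $L^1$. Jensen's inequality therefore yields $E_m\Delta_j^2\ge E_m\Delta_0^2-o(1)$.

Summing (9) over $j<k$, we find $k\limsup E_m\Delta_0^2\le4e^{2\tau}$ for every $k$. So $E_m\Delta_0^2\to0$. As the $x_n$ were arbitrary, this holds uniformly on windows, and (T) completes the proof. $\square$

**Lemma 8.** *Along a further subsequence, $a_n(s,\tau)\to\tau$ for all $s,\tau>0$.*

**Proof.** Let $s<s'$ and $\tau<\tau'$, and put $x=Q_n(s)$, $x'=Q_n(s')$. The event that $T_1,\dots,T_k$ all lie in $[t_n(\tau),t_n(\tau')]$ has probability $(e^{-\tau}-e^{-\tau'})^k$, which does not depend on $n$. On this event, provided $N_n(x'+S_k)<\infty$,
$$s+\sum_{j<k}g_\tau(x+S_j)\le N_n(x+S_k)\le N_n(x'+S_k)\le s'+\sum_{j<k}g_{\tau'}(x'+S_j).$$
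By (T) and Lemma 7 it follows that $s+ka_n(s,\tau)\le s'+ka_n(s',\tau')+o(1)$. Since $k$ is arbitrary,
$$\limsup\{a_n(s,\tau)-a_n(s',\tau')\}\le0.\tag{10}$$

By Helly's selection theorem and Lemma 4, we may assume that $a_n(s,\tau)\to a(s,\tau)$ for all rational $s>0$ and all $\tau>0$. Lemmas 4 and 6 give
$$\int_0^\infty a(s,\tau)e^{-\tau}\,d\tau=1.\tag{11}$$
For rational $s<s'$, (10) implies $a(s,\tau)\le a(s',\tau)$ at every continuity point $\tau$ of the monotone function $a(s',\cdot)$. By (11), equality holds almost everywhere. Thus, for almost every $\tau$, $a(s,\tau)$ has a value $a(\tau)$ independent of the rational $s$.

For such $\tau$, monotonicity of $s+a_n(s,\tau)$ gives $a_n(\cdot,\tau)\to a(\tau)$ locally uniformly. The second identity in (5), whose terms are nonnegative, then shows $a(\tau)\le\tau$. Now (11) forces $a(\tau)=\tau$ almost everywhere. Monotonicity in $\tau$ extends the convergence to every $\tau$. $\square$

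By Lemma 8 and monotonicity, $N_n(x_n)\to s>0$ implies $N_n(x_n+t_n(\tau))\to s+\tau$. Iterating, $N_n(Q_n(s)+kt_n(\tau))\to s+k\tau$ for every $k$. For $s<s'$, all limit points of
$$\{Q_n(s')-Q_n(s)\}/t_n(\tau)$$
therefore lie within distance one of $(s'-s)/\tau$. Taking ratios and letting $\tau\downarrow0$ gives
$$\frac{Q_n(s)-Q_n(1)}{Q_n(2)-Q_n(1)}\to s-1\qquad(s>0).\tag{12}$$

Relation (12) does not involve $(\eta_i)$, and every subsequence has a further subsequence along which it holds. Hence it holds for the full sequence.

Since $m_1=Q_n(\eta_1)$, the minimum of $n$ independent costs converges in distribution to the exponential law after an affine normalization. By Gnedenko's theorem, see Resnick [6, Proposition 1.13], this happens if and only if $x_0$ is finite and $F(x_0+x)$ varies regularly at $0$ with index one. The converse implication is contained in Theorem 2, so we have our main result.

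**Theorem 3.** *For continuous $F$ the following are equivalent:*

*(i) $EV/n\to2-\exp(-1/e)-\exp(-\exp(-1/e))$;*

*(ii) $V/n$ converges in probability to this constant;*

*(iii) $x_0>-\infty$, and $F(x_0+cx)/F(x_0+x)\to c$ as $x\downarrow0$, for every $c>0$.*

## 4. The range of the limit

Two families of distributions will connect the bounds in Theorem 2.

**Lemma 9.** *$\lambda_\alpha$ is continuous on $[1,\infty)$ and tends to $e/(e+1)$ as $\alpha\to\infty$.*

**Proof.** With $\bar u=\infty$, formula (6) is unaffected by an increasing change of the variable $u$. We may thus replace $A_\alpha$ by $(s^{1/\alpha}+u/\alpha)^\alpha$. With the value $se^u$ at $\alpha=\infty$, this function is jointly continuous for $\alpha\in[1,\infty]$, and it is at most $\max(s,1)e^u$. So $h$ and $h^{-1}$ are jointly continuous in $\alpha$ and their argument.

The argument of Lemma 4 gives $A(s,h^{-1}(\tau))-s\le1+2e^s\tau$. Dominated convergence in (6), together with (8), finishes the proof. $\square$

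**Lemma 10.** *For every $\beta\in(0,1)$ there is a continuous $F$ with $L_n\to e/(e+\beta)$ almost surely.*

**Proof.** Choose $\bar u\in(0,\infty)$ as in (8). For $\ell\ge2$ define $\varepsilon(\ell)>0$ by $\ell^{-\varepsilon(\ell)}=\bar u\,\varepsilon(\ell)$, and keep $\varepsilon$ constant for $\ell\le2$. This function decreases to zero, and $\varepsilon(\ell)\log\ell\to\infty$. Differentiation gives $|\varepsilon'(\ell)|\le\varepsilon(\ell)^2/\ell$ for $\ell>2$.

The function $q(\ell)=\exp\int_0^\ell\varepsilon$ maps $\mathbb R$ increasingly onto $(0,\infty)$. Define $F$ on $(-\infty,0)$ by $\Lambda(-q(\ell))=e^{-\ell}$, with $F(0)=1$.

From now on let $\ell=\log n$, $\varepsilon=\varepsilon(\ell)$ and $b_n=\varepsilon q(\ell)$. Then $Q_n(s)=-q(\ell-\log s)$, and for $|y|\le2\log\ell$,
$$q(\ell-y)=q(\ell)\exp\{-\varepsilon y+O(\varepsilon^2y^2/\ell)\}.$$
This gives (7), and it also gives
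$$-Q_n(s)/b_n=(1+o(1))\,s^{-\varepsilon}/\varepsilon\qquad\text{uniformly for }1\le s\le2\ell.\tag{13}$$
At $s=\max_{i\le n}\eta_i\sim\ell$ the right side tends to $\bar u$. For $u>\bar u$ we therefore have $\max_i m_i+b_nu>0$ eventually, so $H(b_nu)=\infty$. This is condition (iii) of Lemma 5.

Let $u<\bar u$ and $1\le s\le\max_{i\le n}\eta_i$, and put $z=b_nu/|Q_n(s)|$. By (13), for large $n$ we have $z\le2u\varepsilon s^\varepsilon$ and $z\le z_0$ for some constant $z_0<1$. Write $N_n(Q_n(s)+b_nu)=se^y$. Since $\varepsilon(\cdot)\ge\varepsilon$ to the left of $\ell$,
$$1-z=\frac{q(\ell-\log s-y)}{q(\ell-\log s)}\le e^{-\varepsilon y}.$$
Hence $y\le z/(\varepsilon(1-z_0))\le C\sqrt s$. This proves (ii), values $s<1$ being covered by monotonicity. Lemma 5 and (8) now apply. $\square$

**Lemma 11.** *There is a continuous $F$ for which $\liminf EV/n=1-1/e$, $\limsup EV/n=\kappa^*$ and $\limsup\operatorname{Var}(V/n)>0$.*

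**Proof.** We construct continuous distribution functions $F_k$ and sizes $n_k\uparrow\infty$. Put $\pi_k=1/(kn_k^2)$, and require $F_{k+1}=F_k$ wherever $F_k\ge\pi_k$. Then $F_k$ converges uniformly to a continuous distribution function $F$. Matrices of size $n_k$ drawn from $F$ and from $F_k$ can be coupled to agree with probability at least $1-1/k$.

Below the level $\pi_k$ we are free to choose the tail of $F_{k+1}$, and we use three choices in rotation. The first is a linear tail and the second a Pareto tail. By Theorem 2, a large $n_{k+1}$ then brings $EV/n$ within $1/k$ of $\kappa^*$, respectively $1-1/e$.

For the third choice take $n=n_{k+1}$ large, with $(\log n)/n<\pi_k$. Continue $N_n$ to the left in a fixed way until it reaches the value $\log n$, and from there linearly, with slope $1/M$, down to zero. Consider two events.

- With probability tending to $e^{-e}$, all $\eta_i\le\log n-1$. Then $H(t)=t/M$ for $t\le M$, so (3) gives $np_i\ge1-1/e$ for all $i$. Hence $L_n\le\exp\{-(1-1/e)/e\}<1$.
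- With probability tending to $1-1/e$, some $\eta_i>\log n$. The reduced entries of that row have a law independent of $M$, while those of rows with $\eta_i<\log n$ tend to infinity in probability as $M\to\infty$. The latter rows thus have $p_i\to0$. The expected number of rows with $\eta_i>\log n$ is one, so for large $M$ the integral of $1-L_n$ over this event is at most $2/n$.

Lemma 3 is uniform in $F$. It therefore bounds $\operatorname{Var}(V/n)$ away from zero at these sizes. $\square$

Lemma 9 supplies all limits in $(\kappa(e/(e+1)),\kappa^*]$. Lemma 10, with Cases (b) and (c), supplies the remaining ones down to $1-1/e$. This establishes the last result.

**Theorem 4.** *A number is the limit of $EV/n$ for some continuous $F$ if and only if it lies in $[1-1/e,\kappa^*]$. There is also a continuous $F$ for which both endpoints are limit points of $EV/n$ and $\operatorname{Var}(V/n)$ does not tend to zero.*

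The expectation expressed in [5] that $\operatorname{Var}(V/n)\to0$ is thus correct in Cases (a)–(c), but not for every continuous $F$. We have no criterion for the existence of the limit for arbitrary $F$.

Two further instances of (6) are explicit. For $\alpha=0$,
$$\lambda_0=\int_0^1\exp(e^{-x}-1)\,dx.$$
For $\alpha=2$,
$$w(s)=1+(2\sqrt s-\sqrt\pi)\int_0^\infty e^{-t^2-\sqrt\pi\,t}\,dt.$$
Table 1 lists the resulting values.

**Table 1.** Limiting fraction of initial assignments

| Cost distribution | Case | $\lambda$ | $\lim EV/n$ |
|---|---|---|---|
| uniform, exponential | (a), $\alpha=1$ | 0.6922 | 0.8073 |
| Rayleigh | (a), $\alpha=2$ | 0.6987 | 0.8040 |
| $F(x)=1/\log(e/x)$ on $(0,1]$ | (a), $\alpha=0$ | 0.7038 | 0.8015 |
| normal, logistic, lognormal | (b) | 0.7311 | 0.7875 |
| Cauchy, Student | (c) | 1 | 0.6321 |
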